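# HOW SMALL CAN THE SUBSETS BE? A JURY THEOREM FOR THE SQUARE-ROOT LASSO

Claude

*Autonomous unpublished manuscript*

**Summary.** The split-and-conquer method of Chen and Xie selects variables by a vote among penalized fits on disjoint subsets of the data. Its theory supposes that each subset can estimate the model, and its error bounds assume that each fit is no worse than random guessing. How small can a subset be before its fit stops beating a guess? For the square-root LASSO with independent standard Gaussian covariates, we show that two observations are enough, whatever the dimension, sparsity, noise level and tuning parameter. We derive the exact finite-sample distribution of the estimator and use it to prove the random-guessing assumption. We then show that, if interpolating fits abstain, the variable with the larger absolute coefficient always has the strictly larger chance of receiving a vote. Hence the vote, with a data-driven threshold, recovers the true model from sufficiently many subsets of any size $m\ge2$. For $m\ge4$ we bound the number of subsets needed. For weak signals, no symmetric selection method improves this bound by more than logarithmic factors.

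**Key Words** Distributed computing, Finite-sample distribution, Majority voting, Scaled LASSO, Stability selection, Variable selection

## 1. Introduction

We work with the linear model
$$y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\beta\in\mathbb R^p$ has support $\mathcal A$ of size $s$. The sample is divided into $K$ subsets of size $m=n/K$. On a subset with data $(y,X)$ we compute
$$\hat\beta=\operatorname{argmin}_b\{\|y-Xb\|+t\|b\|_1\},\qquad t>0, \tag{2}$$
where $\|\cdot\|$ is the Euclidean norm. This is the square-root LASSO of Belloni et al. (2011), or scaled LASSO of Sun and Zhang (2012). It is a LASSO whose penalty level is proportional to the subset's own estimate of the noise level.

Chen and Xie (2014) keep the variables selected by more than $w$ of the $K$ local fits. Their consistency theorems require every subset to find the model unaided. Their error bounds, following Meinshausen and Bühlmann (2010), assume that the selected set $\hat{\mathcal A}$ satisfies
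$$E|\mathcal A\cap\hat{\mathcal A}|\big/E|\overline{\mathcal A}\cap\hat{\mathcal A}|\ \ge\ |\mathcal A|\big/|\overline{\mathcal A}|. \tag{3}$$
Condorcet's jury theorem suggests that the first requirement is unnecessary, since many voters who are slightly better than chance reach the right verdict. That makes the second assumption the essential one. We ask whether it is true, especially when $m$ is much smaller than $s$.

The case $p=1$ shows what to expect. The variable is selected when $|X^Ty|>t\|y\|$. For a standard Gaussian covariate with $\beta=0$, this has probability $2\Phi(-t)$. If $m=1$, the event does not involve $y$, so the fit is a pure guess. If $m=2$, $\beta\ne0$ and $\sigma\to0$, the probability tends to the larger value $e^{-t^2/2}$. With many covariates the matter is much less clear. They compete for at most $m$ places, and a true variable that is left out creates spurious correlations that favor the others. We prove that the threshold is nevertheless $m=2$ for every $p$ and $\beta$.

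Earlier guarantees for combining local LASSO-type fits need much larger subsets. Lee et al. (2017) and Battey et al. (2018) average debiased estimators. Fonseca and Nadler (2023) let debiased estimators vote, and succeed at signal levels where each subset fails. All three require $m$ to be at least of order $s\log p$. Barik and Honorio (2020) use a different local procedure, with $m$ polynomial in $s$. Shah and Samworth (2013) avoid (3) by controlling variables of low selection probability in place of noise variables. Our Theorem 3 shows that, in the present model, the noise variables are exactly those of lowest selection probability.

For Gaussian designs, Bayati and Montanari (2012), Miolane and Montanari (2021) and Celentano et al. (2023) approximate the distribution of the LASSO when $m$ and $p$ are large and comparable. Such approximations cannot determine the sign of an arbitrarily small difference of probabilities. Exact formulas are known conditionally on the design (Zhou, 2014; Ewald and Schneider, 2020), and for the probability of exact recovery under a Gaussian design (Nouraie et al., 2026). We are not aware of an earlier proof of (3), or of the ordering, that holds at all sample sizes.

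Section 2 describes the voting procedure and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Split-and-conquer with the square-root LASSO

The following condition is assumed throughout.

**A1** The $x_i$ are $N(0,I_p)$, the $\varepsilon_i$ are $N(0,1)$, all are independent, and $\sigma>0$.

Write $V=\sigma^2+\|\beta\|^2$ and $\beta_*=\min_{j\in\mathcal A}|\beta_j|$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\eta=2\Phi(-t),\qquad q=1-\eta.$$
For one subset, let $\hat{\mathcal A}$ be the support of $\hat\beta$ and $r=y-X\hat\beta$. With probability one, $\hat\beta$ is unique, $|\hat{\mathcal A}|\le m$, and $r=0$ exactly when $|\hat{\mathcal A}|=m$ (Lemma A1). In that case the estimated noise level is zero, and we call the fit *saturated*.

The *ballot* of a subset is $\hat{\mathcal A}$ if the fit is not saturated, and is empty otherwise. No fit is saturated when $p<m$. Let $\Pi_j$ be the probability that variable $j$ is on a ballot. By symmetry, all noise variables share one value, denoted by $\Pi_0$.

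Let $N_j$ be the number of ballots containing $j$. As in Chen and Xie (2014), the combined model is $\hat{\mathcal A}^{(c)}=\{j:N_j>w\}$. With small subsets even a true variable may be selected only rarely, so $w=K/2$ is unsuitable. For an error level $\delta\in(0,1)$ we use
$$w=\min_jN_j+2\big(\sqrt{2K\eta\ell}+\ell\big),\qquad \ell=\log(2p/\delta). \tag{4}$$
This threshold requires no knowledge of $s$, $\beta$ or $\sigma$.

## 3. Theoretical results

### 3.1. Exact distribution

Let $Z_0,\dots,Z_p$ be standard normal, and let each of $W_1,\dots,W_p$ have the law of $Z_0/t$ given $|Z_0|\le t$. All these variables are independent. For $S\subset\{1,\dots,p\}$, $a>0$ and integers $\nu\ge1$, define
$$\sigma_S^2=\sigma^2+\sum_{l\notin S}\beta_l^2,\qquad \psi_\mu(x)=x\operatorname{sgn}(\mu-x),\qquad \Psi_\nu(u)=\frac{u^{\nu-1}}{(\nu-1)!}\mathbf 1(u>0),$$
$$L_S(a)=a\sigma Z_0+t\sum_{l\in S}\psi_{a\beta_l}(Z_l)+at\sum_{l\notin S}\beta_lW_l .$$

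**THEOREM 1.** *Let $|S|=d<m$. Let $R$ be independent of the variables above, with $P(R>a)=e^{-a^2\sigma_S^2/2}$. For every nonnegative measurable $f$,*
$$E\{f(\hat\beta_S,\|r\|);\hat{\mathcal A}=S\}=2e^{-dt^2/2}q^{p-d}\,E\Big\{f\Big(\beta_S-\frac{Z_S}R,\frac{L_S(R)}R\Big)\Psi_{m-d}\big(L_S(R)\big)\Big\}. \tag{5}$$

The design matrix has disappeared from the right side. Given one scalar $R$, the variables contribute independent terms to a single sum. The sample size enters only through the index $m-d$.

### 3.2. Comparison with random guessing

Let $\mathcal G$ be a random guess, containing each variable independently with probability $\eta$.

**THEOREM 2.** *The following hold for all $m,p\ge1$, all $t>0$ and all $\beta$.*

*(i) The sets $\hat{\mathcal A}$ and $\mathcal G$ can be coupled so that, almost surely, either $|\hat{\mathcal A}|=m$ or*
$$\mathcal G\subset\hat{\mathcal A}\subset\mathcal G\cup\mathcal A.$$

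*(ii) For every noise variable $j$,*
$$P(j\in\hat{\mathcal A})\le E\min(m,|\mathcal G|)/p\le E|\hat{\mathcal A}|/p .$$
*In particular, (3) holds whenever $0<s<p$.*

Thus an unsaturated fit is a random guess to which only true variables have been added. Part (ii) includes saturated fits and involves no abstention. For $p\ge m$, letting $t\downarrow0$ gives (3) for basis pursuit as well.

### 3.3. Ordering of the selection probabilities

Inequality (3) concerns an average over the true variables. It allows a weak true variable to be crowded out by strong ones and to fall below the noise variables, in which case no voting threshold could recover the model. Our main result excludes this, model by model.

**THEOREM 3.** *Let $m\ge2$ and $|\beta_i|>|\beta_j|$. For every set $B$ that contains neither $i$ nor $j$ and has $|B|\le m-2$,*
$$P(\hat{\mathcal A}=B\cup\{i\})>P(\hat{\mathcal A}=B\cup\{j\}).$$
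*Consequently, $\Pi_i>\Pi_j$ if and only if $|\beta_i|>|\beta_j|$.*

There is no condition on $p$, $s$, $t$ or the signal-to-noise ratio. As $K\to\infty$, the vote counts therefore rank all the variables correctly by absolute coefficient. The restriction $m\ge2$ is necessary, because for $m=1$ the set $\hat{\mathcal A}$ does not depend on $y$.

### 3.4. Error control and the number of subsets

To quantify the advantage of a true variable, we choose $t$ so that saturation is unlikely.

**A2** $\quad m\ge4,\qquad t^2\ge2,\qquad 250\,p\,t^2e^{-t^2/2}\le m.$

Below, $c_0$, $c_1$ and $C$ are positive absolute constants.

**Lemma 1.** *Under A2, if $s<p$, then every $i\in\mathcal A$ satisfies*
$$\Pi_i-\Pi_0\ge c_0\,\eta\,t^2\min(1,m\beta_i^2/V).$$

**THEOREM 4.** *Let $m\ge2$ and $0<s<p$, and use the threshold (4).*

*(i) For every $K$, $P(\hat{\mathcal A}^{(c)}\subset\mathcal A)\ge1-\delta$.*

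*(ii) If $m,p,t,\beta,\sigma$ are fixed and $\delta=1/K$, then $P(\hat{\mathcal A}^{(c)}=\mathcal A)\to1$ as $K\to\infty$.*

*(iii) Under A2, $P(\hat{\mathcal A}^{(c)}=\mathcal A)\ge1-\delta$ whenever*
$$K\ge\frac{C\ell}{\eta}\max\Big\{1,\frac{V}{mt^2\beta_*^2}\Big\}^2 .$$

Suppose $4\le m\le p$, put $\tau=\log(ep/m)$, and choose $t$ to give equality in the last part of A2. Then $t^2\asymp\tau$ and $\eta\asymp m/(p\tau^{3/2})$. For weak signals, meaning $m\tau\beta_*^2\le V$, and $\delta=1/p$, it suffices to take $K$ of order
$$\frac{p\log p}{m\,\tau^{1/2}}\Big(\frac V{m\beta_*^2}\Big)^2 . \tag{6}$$
When $p\asymp m$ and $K$ exceeds a constant multiple of $\log p$, the requirement is $\beta_*^2\gtrsim V\sqrt{K\log p}/n$. For comparison, Theorem 2 of Chen and Xie (2014) assumes $\beta_*^2\gg Ks/n$.

Another penalty would not help much. Call a selection rule *symmetric* if it commutes with permutations of the columns and is unaffected by changing the sign of a column.

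**THEOREM 5.** *Let $p\ge\max(m,16)$ and $32\tau^2m\beta_*^2\le V$. Let $\beta$ have a single nonzero entry, equal to $\beta_*$, at a uniformly random position $J$. Suppose each subset reports at most $m$ variables by a symmetric rule. If any function of the $K$ reports equals $J$ with probability at least $1/2$, then*
$$K\ge c_1\,\frac{p\log p}{m\,\tau^4}\Big(\frac V{m\beta_*^2}\Big)^2 .$$

In this range, (6) is optimal in the worst case up to a power of $\log(ep/m)$, and up to a constant when $p\asymp m$.

## 4. Two examples

*Two observations per subset.* Let $m=2$, $\mathcal A=\{1\}$ and $\sigma\to0$. For $S=\{1\}$, the variable $L_S(R)$ becomes symmetric. For a noise variable, it converges to $t(R_0W_1-|Z_0|)$, where $P(R_0>a)=e^{-a^2/2}$. Formula (5) gives
$$\Pi_1\to e^{-t^2/2}q^{p-1},\qquad \frac{\Pi_0}{\Pi_1}\to E\frac{|W_1|}{\sqrt{1+W_1^2}}\le\sqrt2-1 .$$
The inequality holds because $|W_1|$ is stochastically smaller than a uniform variable on $[0,1]$. In the limit, the true variable is at least $2.41$ times as likely to receive a vote as any given noise variable, for every $p$ and $t$.

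*A selector that is worse than guessing.* Property (3) does not follow from A1 alone. Let $m=1$, and select $j$ when $|x_jy|>\lambda$. The product of two standard normal variables with correlation $\rho$ has density asymptotic to $\log(1/|u|)/(\pi\sqrt{1-\rho^2})$ as $u\to0$. For small $\lambda$, every true variable is therefore selected *less* often than a noise variable.

## 5. Discussions

For variable selection, a subset need not be able to estimate the model. It only needs to favor true variables, and the square-root LASSO does so from two observations on. Once the model is found, pooled least squares on it can be computed from the local cross-product matrices. The law of a ballot depends on $\beta$ only through the $|\beta_j|$. Theorem 4 therefore remains valid if the signs of the coefficients differ between subsets, when the effects may cancel in a pooled analysis.

The results have three limitations. First, the covariates are independent and Gaussian. Some design condition is unavoidable, since a noise variable correlated with several true ones can be preferred to them. Second, Theorem 3 covers unsaturated models; with saturated fits included, we prove only the averaged inequality (3). Third, the proofs use the scale-free tuning in (2). We do not know whether Theorem 3 holds for the LASSO with a deterministic penalty level.

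## 6. Appendix

We write $X_l$ for a column of a subset's design matrix, and $Z$ for a standard normal variable.

### 6.1. Proof of Theorem 1

**Lemma A1.** *Almost surely, (2) has a unique solution, and its dual*
$$\max\{y^Tv:\|v\|\le1,\ \|X^Tv\|_\infty\le t\}$$
*has a unique solution $v$, with $X_l^Tv=t\operatorname{sgn}\hat\beta_l$ for $l\in\hat{\mathcal A}$. Either $|\hat{\mathcal A}|<m$, $r\ne0$ and $v=r/\|r\|$, or $|\hat{\mathcal A}|=m$, $r=0$ and $\|v\|<1$.*

*Proof.* Given $X$, the response has a density. A support function is differentiable almost everywhere, so $v$ is unique. Let $T=\{l:|X_l^Tv|=t\}$. Almost surely no $m+1$ columns, with any signs, lie on a common affine hyperplane. Hence $|T|\le m$, and $X_T$ has full rank. By complementary slackness, every minimizer is supported on $T$, has the stated signs, and satisfies $y=X_Tb_T+\|r\|v$, with $r=0$ unless $\|v\|=1$.

If $|T|<m$, then almost surely $y\notin\operatorname{span}X_T$. So $r\ne0$, $v\notin\operatorname{span}X_T$, and the representation is unique. If $|T|=m$, then $v$ is one of finitely many vectors determined by $X$, almost surely none of norm one. So $r=0$ and $b_T=X_T^{-1}y$, which almost surely has no zero entry. ∎

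**Proof of Theorem 1.** We use the optimality conditions as a change of variables, as Zhou (2014) does, and then integrate out the design.

Fix $z\in\{-1,1\}^S$ and put $\nu=m-d$. The vector $\zeta=y-X_S\beta_S$ is $N(0,\sigma_S^2I_m)$ and independent of $X_S$. By Lemma A1, the fit has support $S$ and signs $z$ exactly when we can write
$$X_S=tuz^T+M,\qquad \zeta=\varrho u-X_Sh,\qquad \|u\|=1,\quad u^TM=0,\quad\varrho>0, \tag{7}$$
with $\operatorname{sgn}(\beta_S-h)=z$ and $|X_l^Tu|\le t$ for $l\notin S$. Then $\hat\beta_S=\beta_S-h$ and $\|r\|=\varrho$.

Almost every $(X_S,\zeta)$ has at most one representation (7). Indeed, $X_S^Tu=tz$ fixes the projection of $u$ on $\operatorname{span}X_S$, and $\zeta$ fixes the direction of the remaining component.

To find the Jacobian, move $u$ by an infinitesimal $e\perp u$. Then $M$ moves by $M'-ue^TM$, where $u^TM'=0$. The increments satisfy
$$dX_S=(M'+tez^T)-ue^TM,$$
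$$d\zeta+(dX_S)h=(d\varrho-tz^Tdh)u+(\varrho e-M\,dh).$$
The coordinates $M'$ and $d\varrho$ contribute identity blocks, so the absolute Jacobian is
$$\left|\det\begin{pmatrix}\varrho I_{m-1}&-M\\-M^T&0\end{pmatrix}\right|=\varrho^{\nu-1}\det(M^TM),$$
with $M$ regarded as an $(m-1)\times d$ matrix.

We have $\|X_S\|_F^2=dt^2+\|M\|_F^2$ and $\|\zeta\|^2=(\varrho-tz^Th)^2+\|Mh\|^2$. As a function of $M$, the Gaussian density is thus proportional to that of independent $N(0,\Gamma)$ rows, where
$$\Gamma^{-1}=I+hh^T/\sigma_S^2,\qquad \det\Gamma=\sigma_S^2/(\sigma_S^2+\|h\|^2).$$
For such rows, $E\det(M^TM)=\det\Gamma\cdot(m-1)!/(\nu-1)!$. Integrating over $M$ and $u$ gives the following density for $(\varrho,h)$:
$$\frac{(m-1)!\,|\mathbb S^{m-1}|}{(2\pi)^{(m-1)/2}}\;\frac{\phi(t)^d\,\sigma_S^2\,\Psi_\nu(\varrho)}{(\sigma_S^2+\|h\|^2)^{(m+1)/2}}\;\frac1{\sigma_S}\phi\Big(\frac{\varrho-tz^Th}{\sigma_S}\Big). \tag{8}$$

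It remains to impose $|X_l^Tu|\le t$ for $l\notin S$. Given $(X_S,\zeta)$, the vector $(u^T\varepsilon,(u^TX_l)_{l\notin S})$ is distributed as a standard normal vector $Y$ conditioned on
$$\sigma Y_0+\sum_{l\notin S}\beta_lY_l=u^T\zeta=\varrho-tz^Th.$$
By Bayes' formula, the constraints replace the last factor of (8) by $q^{p-d}$ times the density of $\sigma Z_0+t\sum_{l\notin S}\beta_lW_l$ at $\varrho-tz^Th$.

The duplication formula for the gamma function gives, for $x>0$,
$$\frac{(m-1)!\,|\mathbb S^{m-1}|}{(2\pi)^{(m-1)/2}}\,x^{-(m+1)/2}=2\int_0^\infty a^me^{-a^2x/2}\,da .$$
Apply this with $x=\sigma_S^2+\|h\|^2$. After summing over $z$, the vector $h$ ranges over $\mathbb R^d$ with $z=\operatorname{sgn}(\beta_S-h)$. Substitute $h=Z_S/a$, so that $a\varrho$ becomes $L_S(a)$. Finally, $a^{m-d}\Psi_\nu(\varrho)=a\Psi_\nu(a\varrho)$, and $a\sigma_S^2e^{-a^2\sigma_S^2/2}$ is the density of $R$. This proves (5). ∎

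### 6.2. Proof of Theorem 2

Changing the signs of columns, we assume from now on that all $\beta_l\ge0$. For $\mu\ge0$, $\psi_\mu(Z)$ equals $Z$ if $|Z|<\mu$ and $-|Z|$ otherwise. It is nondecreasing in $\mu$, and has density
$$f_\mu(u)=\phi(u)\{\mathbf 1(u<\mu)+\mathbf 1(u<-\mu)\}. \tag{9}$$

Let $\mathcal K$ be the class of nonnegative measurable functions $g$ of at most polynomial growth such that
$$g(u)\ge g(v)\quad\text{whenever } u\ge v\text{ and }u+v\le0 .$$
It contains those that are nondecreasing and those that are symmetric unimodal, and it is closed under products and mixtures. Every $g\in\mathcal K$ satisfies $g(c)\ge g(-c)$ for $c\ge0$. The next lemma is a one-sided form of the peakedness arguments of Birnbaum (1948) and Anderson (1955). All random variables in it have Gaussian tails.

**Lemma A2.** *(i) Let $\xi$ be a sum of independent terms, each either symmetric unimodal or a positive multiple of some $\psi_\mu(Z)$. If $g\in\mathcal K$, then $Eg(\cdot+\xi)\in\mathcal K$.*

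*(ii) Let $G$ be locally absolutely continuous with $G'\in\mathcal K$, and let $Y$ be symmetric and independent of the $Z_l$. For any $t>0$, the expectation $EG\big(t\sum_{l\in S}\psi_{a\beta_l}(Z_l)+aY\big)$ is nondecreasing in $a\ge0$.*

*Proof.* (i) The law of each term is a mixture of nonpositive constants and uniform laws on intervals $[-b,b]$. A nonpositive shift clearly preserves $\mathcal K$. For a uniform law, take $u\ge v$ with $u+v\le0$. Reflection about $(u+v)/2$ maps $[v-b,v+b]\setminus[u-b,u+b]$ onto $[u-b,u+b]\setminus[v-b,v+b]$, and does not decrease $g$ on the former set.

(ii) The $\psi$ terms increase with $a$, and $G$ is nondecreasing. With those terms held fixed, $H(c)=EG(c+t\sum\psi_{a\beta_l}(Z_l))$ has $H'\in\mathcal K$ by (i). Hence $H(c)+H(-c)$ is nondecreasing in $c\ge0$, which handles the term $aY$. ∎

**Proof of Theorem 2.** (i) Let $\Theta_0(u)=e^{-|u|}/2$ and $\Theta_\nu=\Theta_0*\Psi_\nu$. For $\nu\ge1$,
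$$\Theta_\nu'=\Theta_{\nu-1},\qquad \Theta_\nu-\Theta_\nu''=\Psi_\nu\ \text{ a.e.},\qquad \Theta_\nu(u)=e^u/2\ \text{ for }u\le0.$$
For $|S|=d<m$ and $\nu=m-d$, put
$$\kappa_S(a)=2e^{-dt^2/2}q^{p-d}e^{-a^2\sigma_S^2/2},\qquad H_S(a)=\kappa_S(a)\,E\Theta_\nu(L_S(a)).$$
Then $H_S(\infty)=0$. Since $e^{-t^2/2}Ee^{-t|Z|}=\eta$, we also have $H_S(0)=\eta^dq^{p-d}=P(\mathcal G=S)$.

For $l\notin S$, let $L'$ be $L_S(a)$ without its $l$th term, and define
$$F_{S,l}(a)=\kappa_S(a)\frac{\beta_l\phi(t)}q\,E\{\Theta_{\nu-1}(L'+at\beta_l)-\Theta_{\nu-1}(L'-at\beta_l)\}.$$
Since $\Theta_{\nu-1}\in\mathcal K$, Lemma A2(i) gives $F_{S,l}\ge0$. Also $F_{S,l}=0$ if $\beta_l=0$.

We differentiate $H_S$ using Stein's identity for $Z_0$ and the two identities
$$\frac d{d\mu}Eg(\psi_\mu(Z))=\phi(\mu)\{g(\mu)-g(-\mu)\},$$
$$E\{tW_l\,g(tW_l)\}=Eg'(tW_l)-\frac{\phi(t)}q\{g(t)-g(-t)\}.$$
Because $\kappa_{S\cup\{l\}}(a)\phi(a\beta_l)=\kappa_S(a)\phi(t)/q$, the result is
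$$H_S'(a)=-a\sigma_S^2\kappa_S(a)E\Psi_\nu(L_S(a))+\sum_{l\in S}F_{S\setminus\{l\},l}(a)-\sum_{l\notin S}F_{S,l}(a).$$
Put $J_{S,l}=\int_0^\infty F_{S,l}(a)\,da$. Integrating and applying (5) gives
$$P(\hat{\mathcal A}=S)+\sum_{l\notin S}J_{S,l}=P(\mathcal G=S)+\sum_{l\in S}J_{S\setminus\{l\},l}=:I_S. \tag{10}$$

Start a random walk on sets at $\mathcal G$. At a set $S$ with $|S|<m$, move to $S\cup\{l\}$ with probability $J_{S,l}/I_S$, and otherwise stop. By induction on $|S|$, the walk visits $S$ with probability $I_S$. By (10), it stops there with probability $P(\hat{\mathcal A}=S)$. If the walk is ever at a set of size at least $m$, draw $\hat{\mathcal A}$ from its law given saturation. The walk adds only true variables, which proves (i).

In particular, $|\hat{\mathcal A}|\ge\min(m,|\mathcal G|)$ in this coupling, with equality when $\beta=0$.

(ii) Let $v$ be the dual solution with the noise column $j$ deleted. By uniqueness, $j\notin\hat{\mathcal A}$ exactly when $|X_j^Tv|\le t$. Since $X_j$ is independent of $v$,
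$$P(j\in\hat{\mathcal A})=2E\Phi(-t/\|v\|).$$
A dual solution of norm less than one maximizes $y^Tv$ over the polytope alone, and that polytope scales linearly with $t$. Hence, for $t'\ge t$, the event $t/\|v\|>t'$ is almost surely the event that the reduced fit with parameter $t'$ is saturated.

By (i), this event is least likely when $\beta=0$. Therefore $P(j\in\hat{\mathcal A})$ is largest when $\beta=0$, where by symmetry it equals $E\min(m,|\mathcal G|)/p$. The second inequality follows from (i). Summing over the noise variables gives (3). ∎

### 6.3. Proof of Theorem 3

Write $\xi(\mu,b)=\psi_\mu(Z)\pm b$, where the sign is fair and independent of $Z$.

**Lemma A3.** *Let $\alpha>\gamma\ge0$ and $0\le\omega<1$. Let $U\in[0,1]$ be independent of everything else, with $P(U>u)=e^{-u^2(\alpha^2-\gamma^2)/2}$ for $0\le u<1$. Put $\xi_1=\xi(\alpha,\gamma\omega)$ and $\xi_2=\xi(U\gamma,U\alpha\omega)$.*

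*(i) $P(\xi_1>c)\ge P(\xi_2>c)$ for all $c>0$.*

*(ii) If $G'\in\mathcal K$ and $G'>0$, then $EG(\xi_1)>EG(\xi_2)$.*

*Proof.* (i) By (9), $T(\mu,b)=2P\{\xi(\mu,b)>c\}$ equals
$$\{\Phi(\mu)-\Phi(c-b)\}_++\{\Phi(\mu)-\Phi(c+b)\}_++\{\Phi(-\mu)-\Phi(c-b)\}_+ .$$
Its radial derivative $\dot T(\mu,b)=\frac d{du}T(u\mu,ub)|_{u=1}$ is
$$\dot T(\mu,b)=\begin{cases}2\mu\phi(\mu)+b\{\phi(c-b)-\phi(c+b)\},&c<\mu-b,\\ 2b\phi(c-b),&c<b-\mu,\\ \mu\phi(\mu)+b\phi(c-b),&|\mu-b|<c<\mu+b,\\ 0,&c>\mu+b.\end{cases}$$
We have
$$2\{P(\xi_1>c)-P(\xi_2>c)\}=\int_0^1\Big\{\dot T(u\alpha,u\gamma\omega)-\frac{\phi(u\alpha)}{\phi(u\gamma)}\dot T(u\gamma,u\alpha\omega)\Big\}\frac{du}u .$$
It therefore suffices to prove, for all $\alpha>\gamma\ge0$ and away from the breakpoints, that
$$D_1:=\frac{\dot T(\alpha,\gamma\omega)}{\phi(\alpha)}\ \ge\ D_2:=\frac{\dot T(\gamma,\alpha\omega)}{\phi(\gamma)} .$$

If $c>\alpha\omega+\gamma$, then $D_2=0\le D_1$. If $c<\alpha\omega-\gamma$, then also $c<\alpha-\gamma\omega$, and $D_2\le2\alpha\le D_1$.

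There remains $|c-\alpha\omega|<\gamma$. Put $\theta=\gamma/\alpha$, $\epsilon=1/\theta-1$, and
$$x_1=\tfrac12\{\alpha^2-(c-\gamma\omega)^2\},\qquad x_2=\tfrac12\{\gamma^2-(c-\alpha\omega)^2\}\in(0,\gamma^2/2].$$
Expanding the squares gives
$$x_1=x_2+\epsilon(x_2+\Lambda),\qquad 2\Lambda=\{(\alpha+\gamma)\omega-c\}^2+\alpha\gamma(1-\omega^2). \tag{11}$$

*Case 1: $c>\alpha-\gamma\omega$.* Both derivatives are given by the third line of the formula for $\dot T$. So $D_1=\alpha+\gamma\omega e^{x_1}$ and $D_2=\gamma+\alpha\omega e^{x_2}$. By (11) and convexity,
$$e^{x_2}\le e^{\theta x_1}\le\theta e^{x_1}+1-\theta.$$
Hence $D_2\le D_1$.

*Case 2: $c<\alpha-\gamma\omega$.* We first show that $2\Lambda\ge3\gamma^2/4$. This is immediate if $\omega\le1/2$. Otherwise, apply $z^2\ge\gamma z-\gamma^2/4$ to $z=(\alpha+\gamma)\omega-c$. Since $z>2\gamma\omega-\alpha(1-\omega)$, we get $2\Lambda\ge(2\omega-1/4)\gamma^2\ge3\gamma^2/4$.

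Thus $\Lambda\ge3x_2/4$, and $x_1\ge x_2+\epsilon\lambda$ with $\lambda=7x_2/4$. Put
$$v=e^{-2c\alpha\omega},\qquad y=\min\{e^{x_2}(1-v),\ e^{x_2}-1\}.$$
The condition $c<\gamma-\alpha\omega$ is equivalent to $ve^{x_2}>1$. When it holds, $D_2=2\gamma+\alpha\omega y$. When it fails, $D_2=\gamma+\alpha\omega+\alpha\omega y$. Using $1-v^\theta\ge\theta(1-v)$, we obtain in both cases
$$D_2\le\alpha+\gamma+\alpha\omega y,\qquad D_1=2\alpha+\gamma\omega e^{x_1}(1-v^\theta)\ge2\alpha+\alpha\omega y\,\theta^2e^{\epsilon\lambda}.$$
Since $\theta e^\epsilon\ge1$,
$$\theta^2e^{\epsilon\lambda}\ge\theta e^{\epsilon(\lambda-1)}\ge\theta+(\lambda-1)(1-\theta).$$
It follows that
$$D_2-D_1\le(\alpha-\gamma)\{\omega y(2-\lambda)-1\}.$$
Let $y_0=e^{x_2}-1\ge y$. The inequality $\log(1+y_0)\ge2y_0/(2+y_0)$ gives
$$y_0(2-\lambda)\le\frac{y_0(8-3y_0)}{2(2+y_0)}\le1,$$
because $3y_0^2-6y_0+4>0$. Hence $D_2\le D_1$, which proves (i).

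(ii) Put $g_0(u)=G'(-|u|)$ and $g_1=G'-g_0$. Then $g_0$ is positive and symmetric unimodal, while $g_1$ is nonnegative and vanishes on $(-\infty,0]$. Let $G_0$ and $G_1$ be their primitives vanishing at zero. By (i), $EG_1(\xi_1)\ge EG_1(\xi_2)$.

By Lemma A2(ii), $EG_0(\xi_2)\le EG_0(\xi(\gamma,\alpha\omega))$. Since $G_0$ is odd,
$$EG_0(\xi(\mu,b))=-\int_0^\infty g_0(c)\Delta_{\mu,b}(c)\,dc,$$
where
$$\Delta_{\mu,b}(c)=P\{\xi(\mu,b)<-c\}-P\{\xi(\mu,b)>c\}=\sum_\pm\Phi\big(-\max(\mu,|c\pm b|)\big).$$
For the last equality, note that the event $|Z|<\mu$ contributes nothing, by symmetry. On its complement, use $\mathbf 1(|Z|>x)-\mathbf 1(|Z|<-x)=\mathbf 1(|Z|>|x|)$, valid almost surely, with $x=c\pm b$.

Let $u_1\le v_1$ be the two numbers $\max(\alpha,|c\pm\gamma\omega|)$. Let $u_2\le v_2$ be the two numbers $\max(\gamma,|c\pm\alpha\omega|)$. Then $u_2\le u_1$, and
$$u_2+v_2=\max(2\gamma,\ \gamma+c+\alpha\omega,\ 2c,\ 2\alpha\omega)\le\max(2\alpha,\ \alpha+c+\gamma\omega,\ 2c)\le u_1+v_1 .$$
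The function $\Phi(-x)$ is decreasing and convex on $[0,\infty)$, so $\Delta_{\gamma,\alpha\omega}(c)\ge\Delta_{\alpha,\gamma\omega}(c)$. The inequality is strict near $c=0$, because $\max(\gamma,\alpha\omega)<\alpha$. Therefore $EG_0(\xi_1)>EG_0(\xi_2)$. ∎

**Proof of Theorem 3.** Let $S_1=B\cup\{i\}$, $S_2=B\cup\{j\}$ and $\nu=m-|B|-1$. The two models have the same prefactor in (5), and $\sigma_{S_2}^2-\sigma_{S_1}^2=\beta_i^2-\beta_j^2$.

Let $R_1$ be the variable $R$ for $S_1$. Take an independent $R'$ with $P(R'>a)=e^{-a^2(\beta_i^2-\beta_j^2)/2}$. Then $R_2=\min(R_1,R')$ has the law of $R$ for $S_2$.

Let $L(a)$ be $L_{S_1}(a)$ without the terms $i$ and $j$, and let $W$ be an independent copy of $W_1$. We must compare the expectations of $\Psi_\nu$ at
$$L(R_1)+t\xi_1\qquad\text{and}\qquad L(R_2)+t\xi_2,$$
where
$$\xi_1=\psi_{R_1\beta_i}(Z)+R_1\beta_jW,\qquad \xi_2=\psi_{R_2\beta_j}(Z)+R_2\beta_iW .$$

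First condition on $(R_1,R_2)$. The function $c\mapsto E\Psi_\nu(c+t\xi_2)$ has derivative in $\mathcal K$, by Lemma A2(i). For $\nu\ge2$, this is because $\Psi_\nu'$ is nondecreasing. For $\nu=1$, it is because $f_\mu(-\cdot)\in\mathcal K$, by (9). Lemma A2(ii) now shows that replacing $L(R_2)$ by $L(R_1)$ can only increase the second expectation.

Next condition only on $R_1=a$ and $|W|=\omega$, and put
$$G_a(c)=E\Psi_\nu(L(a)+tc).$$
Averaging $\Psi_\nu$ over the term $a\sigma Z_0$ gives a function whose derivative is positive and is either nondecreasing or a centered normal density. So $G_a'>0$, and $G_a'\in\mathcal K$ by Lemma A2(i). Lemma A3 applies with $\alpha=a\beta_i$, $\gamma=a\beta_j$ and $U=R_2/a$. With $d=|B|+1$, we conclude that
$$P(\hat{\mathcal A}=S_1)-P(\hat{\mathcal A}=S_2)\ge2e^{-dt^2/2}q^{p-d}E\{G_{R_1}(\xi_1)-G_{R_1}(\xi_2)\}>0. \tag{12}$$
Summing over $B$ gives $\Pi_i>\Pi_j$. Equal absolute coefficients give equal probabilities, by symmetry. ∎

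### 6.4. Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** Take $\beta_j=0$ in the preceding proof and condition on $R_1=a$. Then $\xi_1=\psi_\alpha(Z)$ and $\xi_2=Y-|Z|$, where $Y=U\alpha W$.

We have $|\xi_1|=|Z|$, while $|\xi_2|$ has the law of $|Y+Z|$, which is stochastically larger. Together with Lemma A3(i), this shows that $\xi_1$ is stochastically larger than $\xi_2$. For $\nu\ge2$ the function $G_a$ is increasing and convex, so
$$EG_a(\xi_1)-EG_a(\xi_2)\ge G_a'(0)\{E(\xi_1)_+-E(\xi_2)_+\}.$$
Here $G_a'(0)=tE\Psi_{\nu-1}(L(a))$ and $E(\xi_1)_+=\phi(0)(1-e^{-\alpha^2/2})$. Since $EW^2\le1/3$ and $E(U\alpha)^2=2(1-e^{-\alpha^2/2})$,
$$E(\xi_2)_+\le\tfrac12\phi(0)EY^2\le\tfrac13\phi(0)(1-e^{-\alpha^2/2}).$$

Sum (12) over $|B|\le m-3$ and discard the other terms, which are positive. This yields
$$\Pi_i-\Pi_0\ge\tfrac23\,q\,t\phi(t)\int(1-e^{-a^2\beta_i^2/2})\,dQ . \tag{13}$$
Here $Q$ is the measure on triples $(B,a,L)=(S,R,L_S(R))$ defined by the right side of (5) for a reduced model. The reduced model has $m-2$ observations, and variables $i,j$ are removed from both design and response. Under $Q$, the pair $(B,L/a)$ has the law of that model's $(\hat{\mathcal A},\|r\|)$, restricted to unsaturated fits.

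We show that $a^2\ge m/(3200V)$ on a set of $Q$-measure at least $1/2$.

First let $d_0=\lceil m/2\rceil-1\ge m/4$. If the reduced fit selects at least $d_0$ variables, Lemma A1 shows that some signed sum of $d_0$ columns has norm at least $d_0t$. By a union bound, the chi-square Chernoff bound and A2, this has probability at most
$$(2ep/d_0)^{d_0}P(\chi^2_{2d_0}\ge d_0t^2)\le(e^2pt^2e^{-t^2/2}/d_0)^{d_0}\le1/8 .$$
Hence $Q(|B|<d_0)\ge7/8$. On this set, $m-3-|B|\ge m/5$.

Second, $(\nu-1)\Psi_\nu(L)/L=\Psi_{\nu-1}(L)$ for $\nu\ge2$. Applying (5) with $m-3$ observations gives
$$\int\frac{m-3-|B|}{L}\,dQ\le1.$$
By Markov's inequality, $Q(|B|<d_0,\ L<m/20)\le1/4$.

Third, $\|r\|\le\|y\|$ and $E\|y\|^2\le mV$, so $Q(L^2/a^2>8mV)\le1/8$.

These three bounds prove the claim. Insert it in (13), and use $q>0.8$ and $t\phi(t)\ge t^2\eta/2$. ∎

**Proof of Theorem 4.** Put $D=\sqrt{2K\eta\ell}+\ell$ and $\Delta_l=\Pi_l-\Pi_0$. Theorem 2 gives $\Pi_0\le\eta$. Theorem 3 gives $\Delta_l\ge0$, with strict inequality on $\mathcal A$.

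Each $N_l$ is binomial. By the Chernoff and Bernstein inequalities, with probability at least $1-2pe^{-\ell}=1-\delta$,
$$N_j\le K\Pi_0+D\qquad\text{for all }j\notin\mathcal A,$$
$$N_l\ge K\Pi_l-\sqrt{2K\Pi_l\ell}\ge K\Pi_0+K\Delta_l/2-D\qquad\text{for all }l .$$
On this event, $K\Pi_0+D\le w\le K\Pi_0+3D$. Thus no noise variable is selected, and every $i$ with $K\Delta_i>8D$ is selected. This proves (i). Part (ii) follows because $D=o(K)$, and (iii) follows from Lemma 1. ∎

### 6.5. Proof of Theorem 5

Let $P_0$ be the law under which $y\sim N(0,VI_m)$ is independent of $X$. Write $\rho^2=\beta_*^2/V$, and let $S$ be the report of one subset. By sign invariance, the law of $S$ given $J=j$ is unchanged if the coefficient receives a random sign. By Mehler's formula, the likelihood ratio of this mixture with respect to $P_0$ is
$$\Lambda_j=1+\sum_{d=2,4,\dots}\rho^dH_d,\qquad H_d=\sum_{|\kappa|=d}h_\kappa(X_j)h_\kappa(y/\sqrt V),$$
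where the $h_\kappa$ are the orthonormal Hermite polynomials on $\mathbb R^m$. The polynomial $H_d$ has degree $2d$, and $E_0H_d^2=\binom{m+d-1}d\le m^d$.

Gaussian hypercontractivity states that a polynomial $H$ of degree $2d$ satisfies $\|H\|_{L^b}\le(b-1)^d\|H\|_{L^2}$ for $b\ge2$ (Janson, 1997, Theorem 5.10). Summing a geometric series gives
$$\|\Lambda_j-1\|_{L^{4\tau}}\le\epsilon:=32\tau^2m\rho^2 .$$

Put $u_j=E_0(\Lambda_j-1\mid S)$. By symmetry and Markov's inequality, the event $\mathcal E_j=\{j\in S\text{ or }|S|>p/2\}$ has $P_0$-probability at most $3m/p$. Jensen's and Hölder's inequalities give
$$E_0(u_j^2;\mathcal E_j)\le\epsilon^2(3m/p)^{1-1/(2\tau)}\le5\epsilon^2m/p .$$

By symmetry, the $u_j$ with $j\notin S$ are all equal. Hence, on $\{|S|\le p/2\}$,
$$\sum_{j\notin S}u_j^2\le\frac4p\Big(\sum_{j=1}^pu_j\Big)^2+2\sum_{j\in S}u_j^2 .$$
Given $y$, the variables $\Lambda_j-1$ are independent and centered, so $E_0(\sum_ju_j)^2\le p\epsilon^2$. Altogether, $\sum_jE_0u_j^2\le19m\epsilon^2$.

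The quantity $E_0u_j^2$ is the chi-square divergence of the law of $S$ given $J=j$ from its law under $P_0$. It bounds the Kullback–Leibler divergence. The mutual information between $J$ and the $K$ reports is therefore at most $19Km\epsilon^2/p$. Fano's inequality requires it to be at least $\frac12\log p-\log2\ge\frac14\log p$. Rearranging proves the theorem. ∎
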